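# A Short Proof of the Noise-Subspace Theorem for Measure-Transformed MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Todros and Hero that underlies Gaussian measure-transformed (MT) MUSIC. The theorem expresses the MT-covariance of an array output as a signal term of full signal rank plus a multiple of the identity. We show that: (1) for compound Gaussian noise, one change of variables turns the transformed array model into an ordinary one, from which the theorem can be read off without evaluating any integral, and (2) for arbitrary spherical noise, which is the hypothesis printed in the journal version, the theorem is false. We then determine exactly for which spherical noise distributions the noise subspace can be recovered. A short proof of the strong consistency of the MT minimum description length (MDL) criterion is also given.

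## I. Introduction

Multiple signal classification (MUSIC) [1] estimates directions of arrival (DOAs) from the eigenvectors that belong to the smallest eigenvalues of the array covariance. In heavy-tailed noise the sample covariance is unreliable, and robust substitutes are used, such as sign and rank covariances [2] or M-estimators of scatter [3]. For each substitute one must prove that its smallest eigenvalues still single out the noise subspace.

In [4], Todros and Hero proposed the covariance of the data after reweighting by a Gaussian function, and reported the subspace property for compound Gaussian noise. In the journal version [5, Theorem 1], they stated it for all spherically contoured noise, with explicit signal and noise terms. The approach has since been applied to quasi-likelihood estimation [6] and graphical models [7], and its DOA error was analyzed in [8]. We know of no simpler proof of the theorem than the one in [5].

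That proof rests on three weighted Gaussian integrals, of orders zero, one and two, whose verification is left to the reader. A fourth identity rewrites the noise term, and a separate proposition transfers non-singularity between measures. Moreover, its first step takes the noise to be conditionally Gaussian, which does not follow from spherical symmetry.

In this paper, we transform the model instead of its moments. A rotation shows that the reweighted observation is again a signal plus uncorrelated white noise, with the same steering matrix. The theorem then reduces to the usual covariance formula of array processing and a sign argument. The rotation is a form of the classical product rule for Gaussian densities [9, Sec. 2.3], and its consequence for Gaussian observations appears in [5, Appendix G] and [7, Proposition 2]. Our contribution is to apply it to the whole model, with arbitrary signal and texture distributions.

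We stress the scope of the result. Every assertion of [5, Theorem 1] is proved under the compound Gaussian assumption on which the original proof relies. The theorem cannot be proved under its printed assumption: we exhibit a spherical noise and a 4-QAM signal for which the MT-covariance is a multiple of the identity. For general spherical noise, we replace the theorem by a necessary and sufficient condition. The tools for that part are Tweedie's formula [10] and its second-order form, the Hatsell–Nolte identity [11], [12], both of which we rederive.

Section II sets out the model. Section III contains the main theorem, the counterexample and the result for general spherical noise. Section IV treats the number of signals, and Section V concludes. All proofs are in the Appendix. The proof of the main theorem is Appendix A, which uses no other result.

## II. Measure-transformed MUSIC

In this section, we first describe the array model and the two classes of noise. We then recall the transform of [5] and the property that MUSIC requires of it.

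### A. Array model

An array of $p$ sensors receiving $q$ signals, $1\le q<p$, has output

$$\mathbf X=\mathbf A\mathbf S+\mathbf W, \tag{1}$$

where the steering matrix $\mathbf A\in\mathbb C^{p\times q}$ has full column rank, and the signal $\mathbf S$ is independent of the noise $\mathbf W$. As in [5], the signal has zero mean and a non-singular covariance. We call such a signal *admissible*.

The noise is *spherical* if $\mathbf W=\rho\mathbf U$, where $\mathbf U$ is uniform on the unit sphere of $\mathbb C^p$ and $\rho>0$ is independent of $\mathbf U$. An important special case is *compound Gaussian* noise:

$$\mathbf W=\nu\boldsymbol\zeta,\qquad \nu>0,\qquad \boldsymbol\zeta\sim\mathcal{CN}(\mathbf 0,\mathbf I), \tag{2}$$

where $\nu$, $\boldsymbol\zeta$ and $\mathbf S$ are mutually independent. No moments of $\rho$ or of the texture $\nu$ are assumed.

### B. The measure-transformed covariance

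Let $P$ be the underlying probability measure. A random weight $v\ge0$ with $0<\mathrm E[v]<\infty$ defines the probability measure

$$dQ^{(v)}\triangleq\frac{v}{\mathrm E[v]}\,dP.$$

We write $\mathrm E^{(v)}$, $\mathrm{var}^{(v)}$ and $\mathrm{cov}^{(v)}$ for moments under $Q^{(v)}$. The weight $v=u(\mathbf X)$ gives the *MT-covariance* $\boldsymbol\Sigma^{(u)}_{\mathbf X}\triangleq\mathrm{cov}^{(u)}[\mathbf X]$. The Gaussian MT-function with scale $\tau>0$ is

$$u_{\rm G}(\mathbf x)\triangleq(\pi\tau^2)^{-p}\exp(-\|\mathbf x\|^2/\tau^2). \tag{3}$$

Since $(1+\|\mathbf x\|^2)u_{\rm G}(\mathbf x)$ is bounded, $\boldsymbol\Sigma^{(u_{\rm G})}_{\mathbf X}$ is always finite.

### C. The subspace condition

MT-MUSIC requires that the ordered eigenvalues of the MT-covariance satisfy

$$\lambda_q>\lambda_{q+1}=\cdots=\lambda_p, \tag{4}$$

and that the eigenspace of $\lambda_p$ be the null-space of $\mathbf A^H$. We call this the *subspace condition*. A matrix $\mathbf A\mathbf C\mathbf A^H+\sigma^2\mathbf I$ with Hermitian $\mathbf C$ satisfies it if and only if $\mathbf C$ is positive definite.

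## III. The Gaussian MT-covariance

In this section, the structure of the Gaussian MT-covariance is first obtained for compound Gaussian noise. We then show that spherical symmetry alone is insufficient, and identify the missing condition.

### A. Compound Gaussian noise

Following [5], define

$$\alpha\triangleq\sqrt{\frac{\tau^2}{\tau^2+\nu^2}},\qquad g(\alpha,\mathbf S)\triangleq\Big(\frac{\pi\tau^2}{\alpha^2}\Big)^{-p}\exp\Big(-\frac{\alpha^2\|\mathbf A\mathbf S\|^2}{\tau^2}\Big),$$

and $h(\alpha)\triangleq\int g(\alpha,\mathbf s)\,dP_{\mathbf S}(\mathbf s)$. Let $W_1$ denote the first entry of $\mathbf W$.

**Theorem 1.** *Assume (1) and (2), with an admissible signal. For every $\tau>0$:*

1. *The distribution of $\mathbf X$ under $Q^{(u_{\rm G})}$ is that of $\mathbf A(\alpha^2\mathbf S)+\alpha\mathbf W$ under $Q^{(g)}$.*
2. *The Gaussian MT-covariance is*
$$\boldsymbol\Sigma^{(u_{\rm G})}_{\mathbf X}=\mathbf A\,\mathrm{cov}^{(g)}[\alpha^2\mathbf S]\,\mathbf A^H+\mathrm{var}^{(h)}[\alpha W_1]\,\mathbf I. \tag{5}$$
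3. *The matrix $\mathrm{cov}^{(g)}[\alpha^2\mathbf S]$ is positive definite, so the subspace condition holds.*

[Proved in Appendix A]

Parts 2 and 3 are the assertions of [5, Theorem 1]. Part 1 is stronger than Part 2, since it identifies the entire transformed distribution. All four noise families simulated in [5] satisfy (2). For coherent signals $\mathbf S=\boldsymbol\xi s$, the theorem applied to the single column $\mathbf A\boldsymbol\xi$ gives the structure used for spatial smoothing in [5, Appendix J].

### B. A counterexample for spherical noise

In [5], a spherical vector is written as $\nu\boldsymbol\zeta$ with $\nu=\rho/\|\boldsymbol\zeta\|$. This resembles (2), but $\nu$ now depends on $\boldsymbol\zeta$. For example, if $\rho$ is constant, then given $\nu$ the noise lies on a sphere and is not Gaussian. The next proposition shows that no other argument can close this gap.

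**Proposition 1.** *Let $q=1$ and $\mathbf A=\mathbf a$. Let $\mathbf W$ be uniform on the sphere of radius $\tau\sqrt{p+1}$, and let the signal be uniform on the 4-QAM constellation $\{\pm s,\pm is\}$. Then*

$$\boldsymbol\Sigma^{(u_{\rm G})}_{\mathbf X}=C\,\mathbf a\mathbf a^H+\sigma^2\mathbf I,$$

*and there is $s_0>0$ such that $C<0$ for $0<|s|<s_0$ and $C=0$ for $|s|=s_0$.* [Proved in Appendix C]

Thus, for weak signals the steering vector belongs to the *smallest* eigenvalue. At $|s|=s_0$ all eigenvalues coincide, so no representation with a non-singular signal term exists, however $\alpha$, $g$ and $h$ are defined.

### C. General spherical noise

For spherical noise, define $k:[0,\infty)\to(0,\infty)$ by

$$k(\|\mathbf y\|^2)\triangleq\mathrm E[u_{\rm G}(\mathbf y+\mathbf W)].$$

This function is smooth (Appendix B). Put $\ell\triangleq\log k$ and $T\triangleq\|\mathbf A\mathbf S\|^2$.

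**Theorem 2.** *Assume (1), with spherical noise and an admissible signal. Then $\boldsymbol\Sigma^{(u_{\rm G})}_{\mathbf X}=\mathbf A\mathbf C\mathbf A^H+\sigma^2\mathbf I$, where $\sigma^2>0$ and*

$$\mathbf C=\tau^4\,\mathrm{cov}^{(u_{\rm G})}[\ell'(T)\mathbf S]+\tau^4\,\mathrm E^{(u_{\rm G})}[\ell''(T)\mathbf S\mathbf S^H]. \tag{6}$$

*Furthermore:*

1. *For fixed noise and $\tau$, the subspace condition holds for all admissible signals if and only if $\ell$ is convex.*
2. *For fixed noise and signal, the subspace condition holds for all sufficiently large $\tau$.*

[Proved in Appendix D]

Hence, spherical symmetry always gives the low-rank-plus-identity form. What can fail is the ordering of the eigenvalues, and a sufficiently wide MT-function restores it.

## IV. Estimation of the number of signals

In this section, we turn to the consistency result [5, Theorem 3], for which the theorems above supply the eigenvalue hypothesis. Given i.i.d. snapshots $\mathbf X(1),\ldots,\mathbf X(N)$, let $\hat{\boldsymbol\Sigma}$ be their covariance with normalized weights proportional to $u(\mathbf X(n))$. Let $\hat{\boldsymbol\lambda}$ list its eigenvalues in decreasing order. The MT version of the MDL estimator [13] is the minimizer $\hat q$, over $0\le j\le p-1$, of

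$$\mathrm{MDL}(j)\triangleq N L_j(\hat{\boldsymbol\lambda})+\tfrac12 j(2p-j)\log N,$$

where

$$L_j(\boldsymbol\lambda)\triangleq(p-j)\log\Big(\frac1{p-j}\sum_{i>j}\lambda_i\Big)-\sum_{i>j}\log\lambda_i.$$

**Theorem 3.** *Let $u\ge0$ satisfy $\mathrm E[u(\mathbf X)]>0$ and $\mathrm E[(1+\|\mathbf X\|^4)u^2(\mathbf X)]<\infty$. If the eigenvalues of $\boldsymbol\Sigma^{(u)}_{\mathbf X}$ satisfy (4) with $\lambda_p>0$, then almost surely $\hat q=q$ for all large $N$.* [Proved in Appendix E]

The condition $\lambda_p>0$ is implicit in [5], since the criterion is otherwise undefined. Our proof needs neither the functional Taylor expansion nor the real-imaginary decomposition used there. Its final comparison of penalties is the idea of Zhao, Krishnaiah and Bai [14], and is written out in full.

## V. Conclusion

In this paper, the array model with compound Gaussian noise was shown to keep its form under the Gaussian measure transform. This gives a short proof of the theorem behind Gaussian MT-MUSIC. The printed extension to all spherical noise was shown to be false, and was replaced by an exact log-convexity condition. It would be useful to find the corresponding condition for other radial MT-functions.

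## Appendix

### A. Proof of Theorem 1

**Part 1.** Fix $\nu$ and $\mathbf S$. Put $\beta\triangleq\alpha\nu/\tau$ and $\boldsymbol\eta\triangleq\alpha\mathbf A\mathbf S/\tau$, so that $\alpha^2+\beta^2=1$. In the integral over the value $\mathbf z$ of $\boldsymbol\zeta$, substitute

$$\mathbf z=\alpha\mathbf w-\beta\boldsymbol\eta,\qquad d\mathbf z=\alpha^{2p}\,d\mathbf w.$$

Since $\nu\beta\boldsymbol\eta=\beta^2\mathbf A\mathbf S$, the observation becomes

$$\mathbf x=\mathbf A\mathbf S+\nu\mathbf z=\alpha^2\mathbf A\mathbf S+\alpha\nu\mathbf w=\tau(\alpha\boldsymbol\eta+\beta\mathbf w).$$

Thus $(\mathbf x/\tau,\mathbf z)$ is a rotation of $(\boldsymbol\eta,\mathbf w)$, and $\|\mathbf x\|^2/\tau^2+\|\mathbf z\|^2=\|\boldsymbol\eta\|^2+\|\mathbf w\|^2$. Therefore

$$u_{\rm G}(\mathbf x)\,e^{-\|\mathbf z\|^2}d\mathbf z=g(\alpha,\mathbf S)\,e^{-\|\mathbf w\|^2}d\mathbf w.$$

Integrating $\pi^{-p}f(\mathbf x)$ against both sides and averaging over $(\nu,\mathbf S)$ gives, for every measurable $f\ge0$,

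$$\mathrm E[f(\mathbf X)\,u_{\rm G}(\mathbf X)]=\mathrm E[f(\alpha^2\mathbf A\mathbf S+\alpha\mathbf W)\,g(\alpha,\mathbf S)].$$

Divide by the case $f=1$.

**Part 2.** The weight $g$ depends only on $(\nu,\mathbf S)$. Hence, under $Q^{(g)}$, the vector $\boldsymbol\zeta$ is still $\mathcal{CN}(\mathbf 0,\mathbf I)$ and independent of $(\nu,\mathbf S)$. The vectors $\alpha^2\mathbf S$ and $\alpha\mathbf W=\alpha\nu\boldsymbol\zeta$ are square integrable, because $\alpha$, $\alpha\nu$ and $g$ are bounded. They are therefore uncorrelated, and the second has covariance $\mathrm{var}^{(g)}[\alpha W_1]\,\mathbf I$. In this variance, integrating out $\mathbf S$ replaces $g$ by $h$. Part 1 now gives (5).

**Part 3.** Suppose that $\mathbf b^H\mathrm{cov}^{(g)}[\alpha^2\mathbf S]\,\mathbf b=0$. Then $\alpha^2\mathbf b^H\mathbf S$ equals a constant $c$ almost surely under $Q^{(g)}$, and hence under $P$, since $g>0$. The non-negative variable $|c|^2/\alpha^2=\bar c\,\mathbf b^H\mathbf S$ has mean zero under $P$, so $c=0$. Thus $\mathbf b^H\mathbf S=0$ almost surely, and admissibility gives $\mathbf b=\mathbf 0$. ∎

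### B. Some identities for spherical noise

Replacing $(\mathbf S,\mathbf W)$ by $(\mathbf S/\tau,\mathbf W/\tau)$ reduces the scale to $1$ and divides the MT-covariance by $\tau^2$. Constant factors in the weight have no effect. In Appendices B–D we therefore take $\tau=1$ and $u_{\rm G}(\mathbf x)=e^{-\|\mathbf x\|^2}$, unless stated otherwise.

Taking $\mathbf y=(\sqrt t,0,\ldots,0)^T$ gives

$$k(t)=e^{-t}\,\mathrm E\big[e^{-\|\mathbf W\|^2}e^{-\sqrt t\,W_1}e^{-\sqrt t\,\overline{W}_1}\big].$$

Expand the last two factors and average over the uniform phase of $W_1$. Only the diagonal terms remain, and they are non-negative, so

$$k(t)=e^{-t}\sum_{j\ge0}m_j\frac{t^j}{j!},\qquad m_j\triangleq\frac{\mathrm E[|W_1|^{2j}e^{-\|\mathbf W\|^2}]}{j!}>0. \tag{7}$$

Here $\sum_j m_j=\mathrm E[e^{|W_1|^2-\|\mathbf W\|^2}]\le1$, so $k$ is smooth. Differentiating (7) replaces $m_j$ by $m_{j+1}-m_j$. Hence $k$, $|k'|$ and $|k''|$ are at most $2$ on $[0,\infty)$, and $k+k'>0$. Also, $k(t)\to0$ as $t\to\infty$, by dominated convergence in the definition of $k$.

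Next, apply $\partial/\partial\bar y_i$ and then $\partial/\partial y_j$ to $k(\|\mathbf y\|^2)=\mathrm E[u_{\rm G}(\mathbf y+\mathbf W)]$. Differentiation under the expectation is valid because $u_{\rm G}$ has bounded derivatives. At $\mathbf y=\mathbf A\mathbf S$ we obtain

$$\begin{aligned}
\mathrm E[u_{\rm G}(\mathbf X)\mid\mathbf S]&=k(T),\\
\mathrm E[\mathbf X\,u_{\rm G}(\mathbf X)\mid\mathbf S]&=-k'(T)\,\mathbf A\mathbf S,\\
\mathrm E[(\mathbf X\mathbf X^H-\mathbf I)\,u_{\rm G}(\mathbf X)\mid\mathbf S]&=k''(T)\,\mathbf A\mathbf S\mathbf S^H\mathbf A^H+k'(T)\,\mathbf I.
\end{aligned} \tag{8}$$

Consequently, for every square-integrable signal, $\boldsymbol\Sigma^{(u_{\rm G})}_{\mathbf X}=\mathbf A\mathbf C\mathbf A^H+\sigma^2\mathbf I$ with

$$\mathbf C=\frac{\mathrm E[k''(T)\mathbf S\mathbf S^H]}{\mathrm E[k(T)]}-\frac{\mathrm E[k'(T)\mathbf S]\,\mathrm E[k'(T)\mathbf S]^H}{(\mathrm E[k(T)])^2},\qquad \sigma^2=\frac{\mathrm E[k(T)+k'(T)]}{\mathrm E[k(T)]}>0. \tag{9}$$

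### C. Proof of Proposition 1

The variable $|U_1|^2$ has the $\mathrm{Beta}(1,p-1)$ distribution, so $\mathrm E|U_1|^2=1/p$ and $\mathrm E|U_1|^4=2/(p(p+1))$. With $\rho^2=p+1$, (7) gives $m_1=m_2=m_0(p+1)/p$. Therefore

$$k''(0)=m_0-2m_1+m_2=-m_0/p<0.$$

A positive function on $[0,\infty)$ that tends to zero cannot be concave, so $k''$ has a first zero $t_0>0$.

For the given signal, $T=|s|^2\|\mathbf a\|^2$ is constant and the mean is zero. Hence (9) reads $C=|s|^2k''(T)/k(T)$, and the claim holds with $s_0=\sqrt{t_0}/\|\mathbf a\|$. ∎

### D. Proof of Theorem 2

By (8), under $Q^{(u_{\rm G})}$ the signal has density $k(T)/\mathrm E[k(T)]$ with respect to $P_{\mathbf S}$, and the conditional mean of $\mathbf X$ given $\mathbf S$ is $-\ell'(T)\mathbf A\mathbf S$. Since $\mathbf A$ has a left inverse, $\ell'(T)\mathbf S$ is square integrable under this measure. Substituting $k'=k\ell'$ and $k''=k(\ell''+\ell'^2)$ in (9) gives (6).

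**Part 1.** Suppose that $\ell$ is convex. The second term of (6) is then positive semidefinite. Since $\ell(t)\to-\infty$, convexity also forces $\ell'<0$ everywhere. The argument of Appendix A, Part 3, used only the positivity of the weight and of the factor $\alpha^2$. With $u_{\rm G}$ and $-\ell'(T)$ in their place, it shows that the first term of (6) is positive definite.

Conversely, suppose that $\ell''(t_1)<0$ for some $t_1>0$, and choose $\mathbf s$ with $\|\mathbf A\mathbf s\|^2=t_1$. For the constant signal $\mathbf s$, (9) gives $\mathbf C=\ell''(t_1)\mathbf s\mathbf s^H$, which has a negative eigenvalue. This signal is not admissible, but for $0<\epsilon<1$ the distribution

$$(1-\epsilon)\,\delta_{\mathbf s}+\epsilon\,\mathcal{CN}\big(-(1-\epsilon)\mathbf s/\epsilon,\ \mathbf I\big)$$

is. Because $(1+\|\mathbf x\|^2)u_{\rm G}(\mathbf x)$ is bounded, the resulting MT-covariance tends to that of the constant signal as $\epsilon\to0$. The linear map $(\mathbf C,\sigma^2)\mapsto\mathbf A\mathbf C\mathbf A^H+\sigma^2\mathbf I$ is injective, since $\mathbf A$ has rank $q<p$. Hence $\mathbf C$ also converges, and has a negative eigenvalue for small $\epsilon$.

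**Part 2.** For general $\tau$, the matrix $\mathbf C$ is given by (9), with $k$ formed from the noise $\mathbf W/\tau$ and evaluated at $T/\tau^2$. As $\tau\to\infty$, we have $m_0\to1$ and $\sum_{j\ge1}m_j\le1-m_0\to0$. By (7), the values of $k$, $k'$ and $k''$ at $T/\tau^2$ tend to $1$, $-1$ and $1$, and remain bounded by $2$. Dominated convergence gives $\mathbf C\to\mathrm{cov}[\mathbf S]$, which is positive definite. ∎

### E. Proof of Theorem 3

Put $\delta_N\triangleq\sqrt{N^{-1}\log\log N}$. We use two classical facts:

- The sample mean of i.i.d. variables with finite variance is almost surely within $O(\delta_N)$ of their expectation [15].
- The ordered eigenvalues of two Hermitian matrices differ by at most the spectral norm of the difference of the matrices (Weyl's inequality [16]).

The matrix $\hat{\boldsymbol\Sigma}$ is the value of the map $(a,\mathbf b,\mathbf M)\mapsto\mathbf M/a-\mathbf b\mathbf b^H/a^2$ at the sample mean of $u(\mathbf X)\,(1,\mathbf X,\mathbf X\mathbf X^H)$. The entries of this triple have finite variance, and the map is smooth for $a>0$. Hence $\hat{\boldsymbol\lambda}-\boldsymbol\lambda=O(\delta_N)$ almost surely.

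By the arithmetic-geometric mean inequality, $L_j\ge0$, with equality exactly when its last $p-j$ arguments coincide. In particular, the smooth function $L_q$ attains its minimum value $0$ at $\boldsymbol\lambda$, so $L_q(\hat{\boldsymbol\lambda})=O(\delta_N^2)$ and

$$\mathrm{MDL}(q)=\tfrac12q(2p-q)\log N+O(\log\log N).$$

For $j>q$, the penalty $\frac12j(2p-j)\log N$ alone eventually exceeds this, because $j(2p-j)$ is strictly increasing for $j\le p$. For $j<q$, (4) gives $L_j(\boldsymbol\lambda)>0$, so $\mathrm{MDL}(j)$ grows linearly in $N$. Thus $q$ is eventually the unique minimizer. ∎
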